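\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{mathrsfs}
\usepackage[square, numbers]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\cl}{\operatorname{cl}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\RP}{{\sf Random Priority}}

\title{Shuffling for Fairness in Generalized Kidney Exchange: \\ The Limits of Oblivious Tie-Breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chang, Khare, \& Shmoys observe experimentally that shuffling the input of a kidney exchange solver is often nearly as fair as computing the leximin lottery. We determine how much of this survives in the worst case. We study \emph{oblivious} mechanisms. Before seeing the compatibility graph, such a mechanism draws a solver whose output is unchanged when unused arcs are deleted. Shuffling followed by any fixed ranking of the optimal solutions is an example. Fix $\lambda\in(0,1)$, and consider pools of size at most $n$ in which some lottery over optimal exchanges covers every pair with probability at least $\lambda$. For node-weighted maximum-cardinality matchings, the best guarantee that an oblivious mechanism can give on the $j$-th smallest probability is
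\[
\Theta_\lambda\big((j/n)^{1/k}\big),\qquad k=\lceil 1/(1-\lambda)\rceil .
\]
The exponent is thus a step function of $\lambda$, and random priority is optimal up to a constant factor for every $j$. Without weights, we prove the same tight bound for solvers that break ties by a linear objective, and a weaker polynomial impossibility for arbitrary rankings. Once 3-cycles or 2-paths are allowed, the best oblivious guarantee on the smallest probability falls to $\Theta_\lambda(1/n)$, even without weights.
\end{abstract}

\section{Introduction}
A kidney exchange program selects disjoint cycles and paths in a compatibility graph so as to cover as many patient-donor pairs as possible. There are usually many optimal selections, so the tie-breaking rule decides who receives a transplant. A program can deal with this in two ways. It can examine the graph and compute a lottery over optimal packings that maximizes a fairness objective. Or it can keep its existing solver and present the input in a random order. The second option needs one solver call and almost no new software.

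The first option is well understood for pairwise exchange. Building on Bogomolnaia and Moulin \cite{BM}, Roth, S\"onmez, and \"Unver \cite{RSU} constructed a Lorenz dominant lottery over maximum matchings. Garc\'ia-Soriano and Bonchi \cite{GB} gave a fast algorithm for it and studied maximin fairness over general matroids. Chang, Khare, and Shmoys \cite{CKS} treat weights, paths, and longer cycles. They also compare the two options on real data. Their {\sf Heuristic}, which shuffles the integer program or the node names, comes close to the leximin lottery on much of the pool. It does worse for the pairs that are least likely to be matched. They give no guarantee for it.

Less is known in theory about the second option. If the solver favors pairs in the order in which they are listed, then shuffling is the random priority mechanism \cite{BM,RSU}. This mechanism gives probability at least $1/n$ to each pair that lies in some optimal packing, the usual fair share guarantee \cite{ABM}. Demeulemeester, Goossens, Hermans, and Leus \cite{DGHL} implement it for general integer programs and find that it performs reasonably well. They also give a small knapsack instance on which two commercial solvers return the same solution for every order of the variables. We know of no earlier result that determines the worst case of random priority in terms of the maximin value, or that rules out a better tie-breaking rule.

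To rule out better rules, we need a model of the solver. We call a solver \emph{consistent} if deleting arcs that it did not use leaves its output unchanged. Every fixed ranking of solutions has this property, including lexicographic rules and generic perturbations of the objective. The property is also desirable, since a failed crossmatch on an unused arc then has no effect on the plan. Consistent tie-breaking is a standard route to truthfulness as well; see \cite{CGHZ} for a recent example. An \emph{oblivious} mechanism draws a consistent solver from any distribution that does not depend on the graph.

\paragraph{Our contributions.} Fix $\lambda\in(0,1)$, and suppose that some lottery over optimal packings gives each pair probability at least $\lambda$. For node-weighted maximum-cardinality matchings, we determine the best oblivious guarantee at each position of the sorted probability vector, up to a factor depending only on $\lambda$ (Theorem~\ref{thm:main}). For the worst-off pair, the guarantee has the following order.
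\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|}
\hline
range of $\lambda$ & $(0,\frac12]$ & $(\frac12,\frac23]$ & $(\frac23,\frac34]$ & $(1-\frac1{k-1},1-\frac1k]$\\
\hline
node-weighted matchings & $n^{-1/2}$ & $n^{-1/3}$ & $n^{-1/4}$ & $n^{-1/k}$\\
with 3-cycles or 2-paths & $n^{-1}$ & $n^{-1}$ & $n^{-1}$ & $n^{-1}$\\
\hline
\end{tabular}
\end{center}
The impossibility in the first row holds for all oblivious mechanisms and needs only two weight levels. Random priority attains the bound, and it leaves only an $O_\lambda(\theta^k)$ fraction of the pool with probability at most $\theta$. So for matchings, shuffling can serve most of the pool well, but no choice of consistent solver protects the worst-off pairs. The second row needs no weights (Theorem~\ref{thm:cycles}). There, even if a lottery could give every pair a $99\%$ chance, no oblivious mechanism improves on the fair share $1/n$ by more than a constant factor.

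For unweighted matchings, the first row remains exact when ties are broken by a linear objective. For arbitrary rankings we only prove an impossibility with exponent $1/(2k-1)$ in place of $1/k$ (Theorem~\ref{thm:unweighted}). All of our impossibility results assume consistency. A commercial branch-and-bound code need not be consistent, so they do not apply literally to the implementation tested in \cite{CKS}.

\section{Model}
A \emph{pool} consists of a set $V$ of patient-donor pairs, their node weights, and a possibly empty set of nondirected donors (NDDs). An \emph{instance} is a pool together with a compatibility graph $G$. Its \emph{size} is its number of vertices. A packing is a collection of vertex-disjoint allowed exchanges, which we identify with its set of arcs. The set $\mathscr C(G)$ of \emph{acceptable} packings consists of those that cover the most pairs and, subject to this, the largest node weight. We consider four settings.
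\begin{enumerate}
\item[(W)] Only 2-cycles are allowed. We view $G$ as undirected and packings as matchings.
\item[(U)] The same, with all weights equal.
\item[(C)] Cycles of length at most 3 are allowed, and all weights are equal.
\item[(P)] 2-cycles and paths of at most two arcs starting at NDDs are allowed, and all weights are equal.
\end{enumerate}
Only (P) has NDDs. Given a lottery over $\mathscr C(G)$, let $q_v$ be the probability that pair $v$ is covered, and let $q_{(1)}\le q_{(2)}\le\cdots$ be these probabilities in sorted order. An instance is \emph{$\lambda$-fair} if some lottery over $\mathscr C(G)$ has $q_{(1)}\ge\lambda$. The leximin lottery then has this property too. Throughout, $\lambda\in(0,1)$ is fixed and
\begin{equation}\label{eq:params}
\kappa=\frac1{1-\lambda},\qquad k=\lceil\kappa\rceil\ge2,\qquad \gamma=\kappa-(k-1)\in(0,1].
\end{equation}
Note that $1-1/k\ge\lambda$.

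\subsection{Solvers and Mechanisms}
A \emph{solver} for a pool is a map $\A$ that assigns to each graph $G$ on that pool a packing $\A(G)\in\mathscr C(G)$. We use three classes of solvers, each contained in the previous one.

\paragraph{Consistent solvers.} A solver is \emph{consistent} if $\A(G)\subseteq H\subseteq G$ implies $\A(H)=\A(G)$.

\paragraph{Ranking solvers.} A \emph{ranking solver} fixes a strict total order $\succ$ on all packings of the complete graph on the pool, and returns the highest member of $\mathscr C(G)$. It is consistent, because $\A(G)\subseteq H\subseteq G$ implies $\A(G)\in\mathscr C(H)\subseteq\mathscr C(G)$.

\paragraph{Additive solvers.} In settings (W) and (U), an \emph{additive solver} gives each potential edge a real score, in such a way that distinct matchings have distinct total scores. It ranks matchings by total score. Scores of the form $\pm2^{-i}$ give the lexicographic rules on edge variables.

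\medskip
An \emph{oblivious mechanism} specifies for each pool a probability distribution over consistent solvers. The distribution may depend on the weights but not on $G$, and we place no limit on computation. Randomly renaming the nodes before calling a consistent solver is an oblivious mechanism. So is randomly ordering the variables before applying a lexicographic rule.

\RP{} orders the pairs uniformly at random and returns an acceptable packing whose covered set is lexicographically best for that order. Any remaining ties are broken by a fixed ranking. In (W) and (U) it can be implemented with additive solvers: the edge joining the $i$-th and $i'$-th pairs gets score $2^{-i}+2^{-i'}$, plus a tiny perturbation.

\subsection{Why Does It Suffice to Study Shuffled Solvers?}
A \emph{relabeling} is a permutation of the pool that preserves weights and NDD status. For a solver $\A$ and a uniformly random relabeling $\pi$, define the \emph{shuffled solver}
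\[
\Sh(G)=\pi^{-1}\A(\pi G).
\]
We use the same $\pi$ for all graphs. Every realization of $\Sh$ belongs to the same class as $\A$. For any relabeling $\varphi$, the product $\pi\varphi$ is again uniform, so
\begin{equation}\label{eq:sym}
\Sh(\varphi G)\text{ has the same distribution as }\varphi\,\Sh(G).
\end{equation}
In particular, the distribution of $\Sh(G)$ is invariant under the automorphisms of the instance. The next lemma turns one badly served pair into many, for every mechanism.

\begin{lemma}\label{lem:copies}
Fix one of the three solver classes, and let $H$ be a $\lambda$-fair instance with a distinguished pair $v^*$. Suppose that every shuffled solver from the class covers $v^*$ in $H$ with probability at most $p$. Then for every oblivious mechanism supported on the class and every $j\ge1$, some disjoint union of $2j$ relabeled copies of $H$ is $\lambda$-fair and has $q_{(j)}\le2p$.
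\end{lemma}
\begin{proof}
Take $2j$ disjoint copies of the pool, and place an independent, uniformly relabeled copy of $H$ on each. The acceptable packings of a disjoint union are the unions of acceptable packings of its parts. Hence the union is $\lambda$-fair.

Fix a solver $\A$ from the class, and fix the graphs on all copies but one. The part of the output on the remaining copy defines a solver for that copy. It is consistent if $\A$ is, and additive if $\A$ is. If $\A$ is a ranking solver, then so is this one: rank a packing of the copy by its best union with an acceptable packing of the other copies. Therefore each copy of $v^*$ is covered with probability at most $p$ over the relabelings.

Now average over the mechanism's choice of $\A$. For some fixed relabelings, the probabilities of the $2j$ copies of $v^*$ sum to at most $2jp$. At least $j$ of them are then at most $2p$.
\end{proof}

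We will also need an elementary counting bound.

\begin{lemma}\label{lem:count}
Let $W$ be a random subset of a set of size $r\ge k$. Suppose that each element lies in $W$ with probability $p$, and each $k$-element subset is contained in $W$ with probability at most $\delta$. Then $p\le\delta^{1/k}+(k-1)/r$.
\end{lemma}
\begin{proof}
The number of ordered $k$-tuples of distinct elements of $W$ is at least $((|W|-k+1)^+)^k$, and its expectation is at most $r^k\delta$. Jensen's inequality gives $((pr-k+1)^+)^k\le r^k\delta$.
\end{proof}

\section{A Tight Bound for Weighted Matchings}
Our main result is the following.

\begin{theorem}\label{thm:main}
Consider setting {\rm(W)}, with $k$ and $\gamma$ as in \eqref{eq:params}.
\begin{enumerate}
\item[(a)] On every $\lambda$-fair instance of size $n$, \RP{} satisfies
\[
q_{(j)}\ge\frac{\gamma}{32}\Big(\frac jn\Big)^{1/k}\qquad\text{for all }1\le j\le n.
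\]
\item[(b)] For every oblivious mechanism and all integers $j\ge1$ and $n\ge12kj$, there is a $\lambda$-fair instance of size at most $n$ on which
\[
q_{(j)}\le28\Big(\frac jn\Big)^{1/k}.
\]
Its graph is bipartite and its node weights lie in $\{1,2\}$.
\end{enumerate}
\end{theorem}

The instance in (b) may depend on $j$. For $n<12kj$ the right-hand side in (b) exceeds $1$, so nothing is lost by excluding this range. In Section~\ref{sec:unweighted} we prove two further results, neither of which uses weights.

\begin{theorem}\label{thm:unweighted}
Consider setting {\rm(U)}, an oblivious mechanism, and integers $j\ge1$ and $n\ge12kj$.
\begin{enumerate}
\item[(a)] If the mechanism uses only additive solvers, then $q_{(j)}\le14(j/n)^{1/k}$ on some $\lambda$-fair instance of size at most $n$.
\item[(b)] If it uses only ranking solvers, then $q_{(j)}\le8(k+1)(j/n)^{1/(2k-1)}$ on some $\lambda$-fair instance of size at most $n$.
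\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:cycles}
Consider setting {\rm(C)} or {\rm(P)}. For every oblivious mechanism and all integers $j\ge1$ and $n\ge12kj$, there is a $\lambda$-fair instance of size at most $n$ on which $q_{(j)}\le12k^2j/n$. On the other hand, \RP{} has $q_{(1)}\ge1/n$ on every $\lambda$-fair instance of size at most $n$.
\end{theorem}

\subsection{The Impossibility}
We make a target pair compete for a hub with $m$ groups of $k$ pairs, none of which needs the hub in a fair lottery. This resembles the ``hat'' example for the matroid secretary problem \cite{BIK}, in which one element is spanned by many small disjoint sets. That example is aimed at greedy rules, whereas a consistent solver may treat the target in an arbitrary way. We therefore run the solver on many isomorphic instances with different targets. Any $k$ of these instances combine into one in which the $k$ targets form just one more group. If too many targets win the hub separately, then their group wins it more often than symmetry allows.

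\paragraph{Construction.} Let $m\ge1$ and $r=km$. The pool has a \emph{hub} $a$ and \emph{centers} $c_0,c_1,\dots,c_m$. Center $c_0$ has $r$ \emph{legs} $(0,1),\dots,(0,r)$. For $s\ge1$, center $c_s$ has $k$ legs $(s,1),\dots,(s,k)$. Leg $(s,i)$ consists of a \emph{knee} $b_{s,i}$, a \emph{foot} $z_{s,i}$, and an edge between them. Centers have weight $2$ and all other vertices have weight $1$. The size of the pool is $4km+m+2\le6km$.

To \emph{attach} leg $(s,i)$ is to add the two edges $c_sb_{s,i}$ and $az_{s,i}$. For a nonempty set $I\subseteq\{1,\dots,r\}$, let $G_I$ be the graph in which all legs with $s\ge1$ are attached, together with the legs $(0,i)$ for $i\in I$. Write $G_i$ for $G_{\{i\}}$.

The graph $G_I$ is bipartite, with the hub and the knees on one side. Some matching covers this whole side and all the centers, so the acceptable matchings are exactly those that do so. They have the following form.
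\begin{itemize}
\item Each center is matched to the knee of one of its attached legs. We say that the foot of this leg is \emph{displaced}.
\item Every other knee is matched to its own foot.
\item The hub is matched to one of the $m+1$ displaced feet.
\end{itemize}

\begin{lemma}\label{lem:spider}
The instance $G_1$ is $\lambda$-fair, and every shuffled consistent solver covers $z_{0,1}$ in $G_1$ with probability at most $2m^{-1/k}$.
\end{lemma}
\begin{proof}
Match $a$ to $z_{0,1}$, and let each center $c_s$ with $s\ge1$ choose a uniformly random leg. This lottery covers every vertex with probability at least $1-1/k\ge\lambda$.

Let $\Sh$ be a shuffled consistent solver, and define
\[
W=\{i:\Sh(G_i)\text{ covers }z_{0,i}\}.
\]
By \eqref{eq:sym}, the probability $p=\Pr[i\in W]$ is the same for all $i$.

Fix a set $I$ of size $k$, and let $M=\Sh(G_I)$. We claim that if $I\subseteq W$, then $M$ matches the hub to a foot of $c_0$. Suppose that it does not, and let $(0,i)$ be the leg chosen by $c_0$ in $M$. Then $M$ uses neither of the attaching edges of any other leg of $c_0$, so $M\subseteq G_i\subseteq G_I$. Consistency gives $\Sh(G_i)=M$. But $M$ leaves $z_{0,i}$ uncovered, which contradicts $i\in I\subseteq W$.

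In $G_I$ every center has exactly $k$ attached legs. Any two centers, with their attached legs, can therefore be exchanged by an automorphism. By \eqref{eq:sym}, the hub is matched to a foot of $c_0$ with probability exactly $1/(m+1)$. Hence $\Pr[I\subseteq W]\le1/(m+1)$, and Lemma~\ref{lem:count} gives
\[
p\le(m+1)^{-1/k}+\frac{k-1}{km}\le2m^{-1/k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $m=\lfloor n/(12kj)\rfloor\ge n/(24kj)$, so that $2j$ copies of $G_1$ have at most $n$ vertices. Lemmas~\ref{lem:copies} and~\ref{lem:spider} give an instance with
\[
q_{(j)}\le4m^{-1/k}\le4(24k)^{1/k}(j/n)^{1/k}.
\]
Finally, $(24k)^{1/k}\le\sqrt{48}<7$ for $k\ge2$.
\end{proof}

\subsection{The Guarantee for Random Priority}
We first recall the standard exchange argument that reduces the problem to matroids. Write $V(M)$ for the set of vertices covered by $M$.

\begin{lemma}\label{lem:matroid}
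In setting {\rm(W)}, the sets $V(M)$ with $M\in\mathscr C(G)$ are the bases of a matroid on $V$. If the instance is $\lambda$-fair, then the rank function of this matroid satisfies
\begin{equation}\label{eq:dense}
\rk(S)\ge\lambda|S|\qquad\text{for all }S\subseteq V.
\end{equation}
\end{lemma}
\begin{proof}
Let $M,N\in\mathscr C(G)$ and $u\in V(M)\setminus V(N)$. The component of $M\triangle N$ containing $u$ is a path $Q$ that starts with an edge of $M$. It cannot augment $N$, so it ends with an edge of $N$ at a vertex $v\in V(N)\setminus V(M)$. Both $M\triangle Q$ and $N\triangle Q$ have maximum cardinality, and their weights have the same sum as those of $M$ and $N$. Hence both are acceptable. Since $V(M\triangle Q)=V(M)-u+v$, the basis exchange axiom holds.

A lottery with $q_{(1)}\ge\lambda$ covers at least $\lambda|S|$ vertices of $S$ in expectation. No basis contains more than $\rk(S)$ of them, which proves \eqref{eq:dense}.
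\end{proof}

The same proof works for edge weights, so Theorem~\ref{thm:main}(a) holds for them too. It does need maximum cardinality, and for this reason we exclude the fixed-cardinality variant in \cite[Theorem~3]{CKS}. In fact, the simultaneous optimality stated there can fail for that variant. Consider matchings of cardinality one in the disjoint union of a two-edge path and a single edge, with equal weights. Leximin selects the three edges with probabilities $(\frac13,\frac13,\frac13)$, whereas Nash social welfare selects them with probabilities $(\frac3{10},\frac3{10},\frac25)$.

For the rest of this section, we work in an arbitrary matroid on $n$ elements that satisfies \eqref{eq:dense}. Let $\cl$ be its closure operator. Give the elements independent uniform arrival times in $[0,1]$, and let $R_t$ be the set of elements that arrive by time $t$. Define
\[
\sigma_v(t)=\Pr[v\in\cl(R_t-v)],\qquad\sigma(t)=\sum_v\sigma_v(t).
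\]
\RP{} returns the greedy basis for the arrival order. It covers $v$ exactly when $v$ is not spanned by the earlier elements, so
\begin{equation}\label{eq:greedy}
q_v=\int_0^1(1-\sigma_v(t))\,dt.
\end{equation}

The closest tool for bounding $\sigma$ is Karger's analysis of sampling from a matroid with many disjoint bases \cite{Karger}. When $\kappa$ is an integer, the dual matroid has $\kappa$ disjoint bases. Sampling them one at a time shows that $\E[|R_t|-\rk(R_t)]\le nt^\kappa$. To match our construction for every $\lambda$, we need the exponent $\lceil\kappa\rceil$ when $\kappa$ is fractional. We obtain it by counting pivotal elements, whose number is an integer.

For a set $R\subseteq V$, define
\begin{align*}
K(R)&=\{u\in R:u\in\cl(R-u)\},\\
X(R)&=\cl(R)\setminus R,\\
P_v(R)&=\{u\in R:v\notin\cl(R-u)\}\qquad\text{for }v\in X(R),\\
Y(R)&=\{v\in X(R):|P_v(R)|\le k-2\}.
\end{align*}
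Thus $K(R)$ is the set of redundant elements of $R$, and $P_v(R)$ is the set of elements that are needed to span $v$. The next lemma says that few elements are spanned with fewer than $k-1$ needed elements, unless $R$ has many redundant ones.

\begin{lemma}\label{lem:pivots}
For every $R\subseteq V$, we have $|Y(R)|\le|K(R)|/\gamma$.
\end{lemma}
\begin{proof}
We omit the argument $R$. First we show that $v\in\cl(K\cup P_v)$ for each $v\in X$. Choose a circuit $D\subseteq R+v$ containing $v$, and consider $u\in D-v$. If $u\notin P_v$, then $v\in\cl(R-u)$, and so
\[
u\in\cl(D-u)\subseteq\cl(R-u+v)=\cl(R-u).
\]
This means that $u\in K$. Hence $D-v\subseteq K\cup P_v$, as required.

Now let $S=K\cup Y\cup\bigcup_{v\in Y}P_v$. The set $Y$ is disjoint from $R$, so every element of $Y$ is spanned by $S\setminus Y$. Thus $\rk(S)\le|S|-|Y|$, and \eqref{eq:dense} gives $\kappa|Y|\le|S|$. On the other hand, $|S|\le|K|+(k-1)|Y|$. Subtracting $(k-1)|Y|$ proves the lemma.
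\end{proof}

The event $v\in\cl(R_t-v)$ is independent of the arrival time of $v$. Therefore
\begin{equation}\label{eq:means}
\E|X(R_t)|=(1-t)\sigma(t),\qquad\E|K(R_t)|=t\sigma(t),\qquad\E|Y(R_t)|\le t\sigma(t)/\gamma,
\end{equation}
where the last inequality is Lemma~\ref{lem:pivots}.

\begin{proposition}\label{prop:sampling}
In every matroid on $n$ elements satisfying \eqref{eq:dense}, we have $\sigma(t)\le n(4t/\gamma)^{k-1}$ for all $t\in[0,1]$.
\end{proposition}
\begin{proof}
The event $v\in\cl(R_t-v)$ is increasing. By Russo's formula \cite{Russo},
\[
\sigma_v'(t)=\sum_{u\ne v}\Pr\big[v\in\cl((R_t+u)-v)\text{ and }v\notin\cl(R_t-u-v)\big].
\]
The event in each summand is independent of the arrival times of $u$ and $v$. Requiring in addition that $u\in R_t$ and $v\notin R_t$ multiplies its probability by $t(1-t)$. The resulting event is that $v\in X(R_t)$ and $u\in P_v(R_t)$. Summing over $v$ and using \eqref{eq:means}, we obtain
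\begin{align*}
t(1-t)\sigma'(t)&=\E\sum_{v\in X(R_t)}|P_v(R_t)|\\
&\ge(k-1)\,\E\big[|X(R_t)|-|Y(R_t)|\big]\\
&\ge(k-1)\big(1-t-t/\gamma\big)\sigma(t).
\end{align*}
This says that the function
\[
h(t)=\sigma(t)\,t^{-(k-1)}(1-t)^{-(k-1)/\gamma}
\]
has nonnegative derivative on $(0,1)$.

Let $\tau=\gamma/(1+\gamma)$. Since $\sigma(\tau)\le n$, for $0<t\le\tau$ we have
\[
\sigma(t)\le h(\tau)\,t^{k-1}\le n\Big(\frac{(1+\gamma)^{1+1/\gamma}\,t}{\gamma}\Big)^{k-1}.
\]
The function $(1+x)\ln(1+x)$ is convex and vanishes at $0$, so it is at most $x\ln4$ on $[0,1]$. Hence $(1+\gamma)^{1+1/\gamma}\le4$, which proves the bound in this range. The case $t=0$ follows by continuity. For $t>\tau$ we have $4t/\gamma>1$, and the bound follows from $\sigma(t)\le n$.
\end{proof}

Applying Proposition~\ref{prop:sampling} to a single element would give only the exponent $1/(k-1)$. We gain the last power by observing that a badly served element is often spanned twice over, and then it belongs to $Y$.

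\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\theta=q_{(j)}$. We may assume that $\theta<1/16$, since the claimed bound is at most $1/32$. The matroid has no loops by \eqref{eq:dense}, so $\theta>0$. Put $t=4\theta<1/4$, and consider any $v$ with $q_v\le\theta$. Since $\sigma_v$ is nondecreasing, \eqref{eq:greedy} gives $t(1-\sigma_v(t))\le\theta$. Thus $\sigma_v(t)\ge3/4$.

The sets $R_t-v$ and $(R_{2t}\setminus R_t)-v$ are disjoint and identically distributed. By the union bound, both span $v$ with probability at least $1/2$. Independently of this, $v\notin R_{2t}$ with probability at least $1/2$. When all of these events occur, $v$ is spanned by $R_{2t}$ even after any one element is removed. Then $P_v(R_{2t})$ is empty, and $v\in Y(R_{2t})$ because $k\ge2$.

There are at least $j$ such elements $v$. By \eqref{eq:means} and Proposition~\ref{prop:sampling},
\[
\frac j4\le\E|Y(R_{8\theta})|\le\frac{8\theta}{\gamma}\cdot n\Big(\frac{32\theta}{\gamma}\Big)^{k-1}=\frac n4\Big(\frac{32\theta}{\gamma}\Big)^k.
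\]
Solving for $\theta$ completes the proof.
\end{proof}

\section{Unweighted 2-cycles, 3-cycles, and 2-paths}\label{sec:unweighted}

\subsection{Maximum-Cardinality Matchings}
In Lemma~\ref{lem:spider}, the weights ensure that no center is left uncovered. Without weights we use different groups. A \emph{block} is a complete bipartite graph between $k$ feet and $k-1$ knees, with all $k$ feet also adjacent to a hub $a$. Let $F_m$ consist of $m$ blocks that share the hub and are otherwise disjoint. It has $(2k-1)m+1$ vertices. When the hub is used elsewhere, we can leave out a uniformly random foot in each block. This covers each vertex of the block with probability at least $1-1/k\ge\lambda$.

\begin{proof}[Proof of Theorem~\ref{thm:unweighted}(a)]
Add to $F_m$ a pair $v^*$ that is adjacent only to $a$. The resulting instance is $\lambda$-fair and has size at most $3km$.

Suppose that an additive solver uses the edge $av^*$. Then every block has an uncovered foot $z$, and replacing $av^*$ by $az$ gives another maximum matching. So in every block, some edge from $a$ to a foot has a lower score than $av^*$.

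For a shuffled solver, the scores of the $km+1$ edges at $a$ are in uniformly random relative order. Generating this order from independent uniform numbers shows that $v^*$ is covered with probability at most
\[
\int_0^1(1-x^k)^m\,dx\le\int_0^\infty e^{-mx^k}dx=\Gamma(1+1/k)\,m^{-1/k}\le m^{-1/k}.
\]
Apply Lemma~\ref{lem:copies} with $m=\lfloor n/(12kj)\rfloor$, and use $(24k)^{1/k}<7$ as before.
\end{proof}

For an arbitrary ranking, we again combine $k$ targets into one more group. This time the knees of the group depend on the solver's output, and we pay for this with a union bound.

\begin{proof}[Proof of Theorem~\ref{thm:unweighted}(b)]
Let $x=m^{1/(2k-1)}$ and $r=\lfloor kx\rfloor\ge k$. Add to the vertices of $F_m$ two disjoint sets $Z$ and $L$, with $|Z|=r+1$ and $|L|=r$. The pool has size at most $5km$. We define two kinds of graphs on it.
\begin{itemize}
\item For $z\in Z$, the graph $G_z$ consists of $F_m$, the edge $az$, and all edges between $Z-z$ and $L$. It is $\lambda$-fair.
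\item For $I\subseteq Z$ and $J\subseteq L$ with $|I|=k$ and $|J|=k-1$, the graph $G_{I,J}$ consists of $F_m$, one more block with feet $I$ and knees $J$, and all edges between $Z\setminus I$ and $L\setminus J$.
\end{itemize}
All of these graphs are bipartite, with the same side formed by $a$, $L$, and the knees of $F_m$. In each of them, the maximum matchings are exactly the matchings that cover this side.

Let $\Sh$ be a shuffled ranking solver with order $\succ$. Put $M_z=\Sh(G_z)$ and $W=\{z\in Z:M_z\text{ covers }z\}$. By \eqref{eq:sym}, $p=\Pr[z\in W]$ does not depend on $z$.

Suppose that $I\subseteq W$ and $|I|=k$. We claim that for some $J$, the matching $\Sh(G_{I,J})$ matches $a$ into $I$. Choose $z\in I$ so that $M_z$ is ranked highest, and let $J$ be the set of partners of $I-z$ in $M_z$. Then $M_z$ is a maximum matching of $G_{I,J}$, so $N=\Sh(G_{I,J})$ satisfies $N\succeq M_z$. If $N$ does not match $a$ into $I$, then it misses one vertex $z'\in I$ and matches $Z-z'$ onto $L$. In that case $N$ is a maximum matching of $G_{z'}$. It differs from $M_{z'}$, which covers $z'$. This gives the contradiction
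\[
M_{z'}\succ N\succeq M_z\succeq M_{z'}.
\]

For fixed $I$ and $J$, the $m+1$ blocks of $G_{I,J}$ are interchangeable. So $a$ is matched into $I$ with probability $1/(m+1)$. A union bound over $J$ gives $\Pr[I\subseteq W]\le r^{k-1}/m$. By Lemma~\ref{lem:count},
\[
p\le\Big(\frac{(kx)^{k-1}}{x^{2k-1}}\Big)^{1/k}+\frac{k-1}{r+1}\le\frac{k+1}{x}.
\]
Apply Lemma~\ref{lem:copies} with $m=\lfloor n/(12kj)\rfloor\ge n/(24kj)$, and use $(24k)^{1/(2k-1)}\le48^{1/3}<4$.
\end{proof}

Theorem~\ref{thm:main}(a) covers setting (U), so Theorem~\ref{thm:unweighted}(a) is tight up to a factor depending on $\lambda$. We do not know whether part (b) is tight. For example, when $\lambda\le1/2$, the best guarantee on $q_{(1)}$ from ranking solvers lies between the orders $n^{-1/2}$ and $n^{-1/3}$.

\subsection{3-cycles and Paths}
With longer exchanges, one choice can force the choices in a large part of the graph. We use this to build an instance whose acceptable packings fall into only $k$ families, in each of which the target has many identical competitors. The rings below are the truth-setting components from the classical reduction to 3-dimensional matching \cite{GJ}. We orient them so that the same construction works for 3-cycles and for 2-paths.

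\paragraph{Construction.} Let $m\ge2$, and take the index $i$ modulo $m$. There are \emph{tips} $y_{s,i}$ for $0\le s\le k-1$. For each $1\le s\le k-1$ there is a \emph{ring} with vertices $\alpha_{s,i}$ and $u_{s,i}$. Each $\alpha_{s,i}$ starts two ordered triples:
\[
\text{the \emph{private} triple }(\alpha_{s,i},\,y_{s,i},\,u_{s,i})\qquad\text{and the \emph{shared} triple }(\alpha_{s,i},\,u_{s,i+1},\,y_{0,i}).
\]
For every triple $(x_1,x_2,x_3)$, add the arcs $x_1\to x_2$ and $x_2\to x_3$. In setting (P), the vertices $\alpha_{s,i}$ are the NDDs. In setting (C), they are ordinary pairs, and we also add the arc $x_3\to x_1$. Finally, add a hub $a$ and a target $v^*$, and join $a$ by a 2-cycle to $v^*$ and to every tip. Call the graph $G$. Its size is $(3k-2)m+2\le3km$.

\begin{lemma}\label{lem:phases}
In both settings there are $k$ packings of triples $T_0,\dots,T_{k-1}$ with the following properties. The packing $T_s$ covers all ring vertices, and all tips except $y_{s,1},\dots,y_{s,m}$. The acceptable packings of $G$ are exactly those that consist of some $T_s$ and a 2-cycle joining $a$ to one of $v^*,y_{s,1},\dots,y_{s,m}$.
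\end{lemma}
\begin{proof}
In both settings, every 2-cycle passes through $a$. So a packing contains at most one 2-cycle.

In setting (C), no 3-cycle passes through $a$, because its neighbors are pairwise nonadjacent. The ring vertices induce a bipartite graph, so every 3-cycle contains a tip. A 3-cycle through $y_{s,i}$ with $s\ge1$ must be its private triple. A 3-cycle through $y_{0,i}$ has the form $u_{s,i+1}\to y_{0,i}\to\alpha_{s',i}\to u_{s,i+1}$, and its last arc forces $s'=s$. Hence the 3-cycles are exactly the triples.

In setting (P), the paths with two arcs that start at an NDD and avoid $a$ are exactly the triples.

So in either setting, every exchange other than a 2-cycle contains some $\alpha_{s,i}$. It covers at most three pairs in (C) and at most two in (P). A packing that has a 2-cycle, and a triple at every $\alpha_{s,i}$, attains the resulting upper bound on the number of covered pairs. No other packing does. It remains to list the packings of this form.

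If $\alpha_{s,i}$ uses its shared triple, then it takes $u_{s,i+1}$, and so $\alpha_{s,i+1}$ must use its shared triple too. Each ring is therefore entirely private or entirely shared. At most one ring is shared, since a shared ring uses all the tips $y_{0,i}$. Let $T_0$ be the packing in which all rings are private, and let $T_s$ be the one in which only ring $s$ is shared. The hub can then be joined to $v^*$ or to any uncovered tip.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycles}]
Choose $T_s$ uniformly at random, and join $a$ to $v^*$. This covers every pair with probability at least $1-1/k$, so $G$ is $\lambda$-fair.

Let $H_s\subseteq G$ consist of the arcs of $T_s$ and the 2-cycles joining $a$ to $v^*,y_{s,1},\dots,y_{s,m}$. In $H_s$ these $m+1$ pairs are interchangeable, and a packing covers at most one of them. By \eqref{eq:sym}, a shuffled consistent solver $\Sh$ covers $v^*$ in $H_s$ with probability at most $1/(m+1)$.

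By Lemma~\ref{lem:phases}, $\Sh(G)\subseteq H_s$ for some $s$, and consistency then gives $\Sh(H_s)=\Sh(G)$. A union bound over $s$ shows that $\Sh(G)$ covers $v^*$ with probability at most $k/(m+1)$. Apply Lemma~\ref{lem:copies} with $m=\lfloor n/(6kj)\rfloor\ge2$. The resulting instance has size at most $n$, and
\[
q_{(j)}\le\frac{2k}{m+1}\le\frac{12k^2j}{n}.
\]

For the last assertion, every pair of a $\lambda$-fair instance lies in some acceptable packing. \RP{} covers such a pair whenever it comes first in the order, which happens with probability at least $1/n$.
\end{proof}

\end{document}
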